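# Sparse CCA without Precision Adjustment: The Optimal Sample Size for a Canonical Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (CCA) seeks a few variables that carry the dependence between two high-dimensional blocks. The known minimax theory requires both canonical directions to be estimable and the canonical correlation to stay away from one. We remove both restrictions in the single canonical pair model with unknown, unstructured covariances. Over weak $\ell_q$ balls with $0<q<2$, we determine up to constants the sample size needed to estimate one direction, for all dimensions, radii and correlations. Exactly sparse directions are covered except in a nearly noiseless regime. The optimal rate for one direction turns out to depend on the other direction, under both weak and strong correlation. An adaptive estimator attains these rates in polynomial time under a weaker condition than was known. With $k$ effective coordinates among $p$ in each block, $k^2\log(e+p/k^2)$ replaces $k^2\log p$.

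## 1 Introduction

Many studies record two large sets of variables on the same subjects. CCA summarizes their dependence by the most correlated pair of linear combinations. When the variables outnumber the subjects, the coefficient vectors $\theta\in\mathbb R^{p_1}$ and $\eta\in\mathbb R^{p_2}$ are usually assumed to be sparse.

Chen, Gao, Ren and Zhou (2013) gave the first guarantee for this problem. They model the cross-covariance as $\lambda\Sigma_1\theta\eta^T\Sigma_2$, with both directions in a weak $\ell_q$ ball of radius $s$. With $p=p_1\vee p_2$, their Theorem 4.1 bounds the squared error of the CAPIT algorithm by a multiple of
$$s\Big(\frac{\log p}{n}\Big)^{1-q/2}+\|(\hat\Omega_1\Sigma_1-\mathrm{Id})\theta\|^2\vee\|(\hat\Omega_2\Sigma_2-\mathrm{Id})\eta\|^2. \tag{1}$$
It requires consistent precision estimators $\hat\Omega_i$, a correlation $\lambda$ bounded away from zero, and $k^2\log p=o(n)$, where $k=s^{2/(2-q)}$.

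Later work removed the second term of (1). Gao, Ma, Ren and Zhou (2015) found the minimax rate for a joint loss over weak $\ell_q$ balls, using exhaustive search. For $s_1$- and $s_2$-sparse directions, Gao, Ma and Zhou (2017) obtained the separate rate $s_1\log(ep_1/s_1)/(n\lambda^2)$ for $\theta$. They gave a polynomial-time estimator under $n\lambda^2\gtrsim s_1s_2\log p$, and planted clique evidence that the product is needed. Both papers allow several canonical pairs and keep $\lambda$ away from one.

Laha and Mukherjee (2021) reached sparsity $\sqrt n$ for support recovery when $p\asymp n$, using the precision matrices. They noted that the existing estimators had no guarantee between $\sqrt{n/\log p}$ and $\sqrt n$. Xu, Wang and Eldar (2026) reduced the sample size for fast-decaying directions under identity covariances. Donnat and Tuzhilina (2024) dropped sparsity in one block when that block has low dimension. Without sparsity and with $n>p_1+p_2$, Cai and Zhang (2018) studied unbalanced dimensions, and Ma and Li (2020) studied correlations near one.

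In this paper we find the optimal sample size for $\theta$ without assuming that $\eta$ can be estimated or that $\lambda$ is bounded away from zero or one. Three consequences go beyond the results above.

1. **Strong correlation.** If both directions lie in the same ball with $q>0$, and $\lambda\ge1/2$, $p_1=p_2\ge n^2$ and $n\gtrsim k\log p$, the minimax rate is
$$s\Big(\frac{(1-\lambda^2)\log p}{n}\Big)^{1-q/2}+s^{2/q}\Big(\frac{\log p}{n}\Big)^{2/q-1}.$$
At $\lambda=1$ this is the first term of (1) raised to the power $2/q$. When the balls differ, the small coordinates of $\eta$ act as noise and enter the rate for $\theta$.
2. **An inestimable second direction.** An $s_1$-sparse $\theta$ can be estimated with $\eta$ unrestricted, even when $p_2$ is nearly $n^2$. The usual rate is multiplied by $1+p_2/(n\lambda^2)$, and this factor is necessary.
3. **Polynomial time.** With equal dimensions and sparsities, $n\lambda^2\gtrsim k^2\log(e+p/k^2)$ suffices. For $p=O(n)$ and constant $\lambda$, this covers the range left open by Laha and Mukherjee, with no precision estimation.

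Several ingredients are borrowed. Thresholded power iteration follows Ma (2013), Yuan and Zhang (2013) and CAPIT. Kumar et al. (2026) study a restarted version for sparse PCA. In sparse PCA, the threshold $k^2\log(p/k^2)$ is due to Deshpande and Montanari (2016), and the trade between time and sample size to Ding et al. (2019) and Novikov (2023). Refinement by regression comes from Gao, Ma and Zhou (2017). The new ingredients are a threshold schedule that makes sample splitting cost only a constant, and a Fisher information inequality that lets us integrate $\eta$ out of the lower bound.

Section 2 describes the model and Section 3 the estimator. Section 4 states the upper and lower bounds. Section 5 proves the main theorem. The lemmas and the lower bound are proved in the Appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $|v|_{(j)}$ for the $j$th largest absolute entry of $v$. For $v\in\mathbb R^p$, let
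$$\|v\|_*=\sum_{j=1}^p|v|_{(j)}\sqrt{\log(ep/j)}.$$
Bold letters stack the observations of a batch as rows. Constants $c,C$, including those implied by $\asymp$ and $\lesssim$, depend only on the quantities $M,q_1,q_2$ introduced below.

## 2 The Sparse CCA Model

We observe $n$ independent copies of a centered Gaussian pair $(X,Y)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, with $p_1,p_2\ge2$ and
$$\mathrm{Cov}(X)=\Sigma_1,\qquad \mathrm{Cov}(Y)=\Sigma_2,\qquad \mathrm{Cov}(X,Y)=\lambda\Sigma_1\theta\eta^T\Sigma_2. \tag{2}$$
Here $\theta^T\Sigma_1\theta=\eta^T\Sigma_2\eta=1$ and $0<\lambda\le1$. Put $U=\theta^TX$, $V=\eta^TY$, $\nu_1=\Sigma_1\theta$ and $\nu_2=\Sigma_2\eta$. Computing covariances shows that $X-\nu_1U$ is independent of $(U,Y)$.

The quality of a direction is measured by $\rho_1(a)=|\mathrm{corr}(a^TX,U)|$ or $\rho_2(b)=|\mathrm{corr}(b^TY,V)|$. By (2),
$$r(a,b):=|\mathrm{corr}(a^TX,b^TY)|=\lambda\rho_1(a)\rho_2(b). \tag{3}$$
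We also write $\psi(r)=r/\sqrt{1-r^2}$, with $\psi(1)=\infty$.

## 3 Methodology

For any $b$, the population regression of $b^TY$ on $X$ is a multiple of $\theta$. Its signal-to-noise ratio is $\psi(\lambda\rho_2(b))^2$. We therefore look for a useful response $b^TY$, and $b$ need not be close to $\eta$.

The procedure takes an eigenvalue bound $M$ and an integer $t\ge1$, which sets the computational budget. Let $J=\lceil\log\log(ep_1)\rceil$. Split the sample into disjoint batches $\mathcal D_j,\mathcal D_j'$ of size $n_j=\lfloor2^{-j-2}n\rfloor$ for $1\le j\le J$, and $\mathcal E_1,\dots,\mathcal E_4$ of size $\lfloor n/8\rfloor$. Any run that meets a zero vector or an empty batch stops there.

### 3.1 Initialization by Iterative Thresholding

Let $\mathrm{soft}(\cdot,\tau)$ denote coordinatewise soft thresholding. On a given batch, define
$$\mathsf T_2(a,z)=\mathrm{soft}\Big(\frac{\mathbf Y^T\mathbf Xa}{\|\mathbf Xa\|},\sqrt{2Mz}\Big),\qquad \mathsf T_1(b,z)=\mathrm{soft}\Big(\frac{\mathbf X^T\mathbf Yb}{\|\mathbf Yb\|},\sqrt{2Mz}\Big).$$
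Let $\mathcal Z_i=\{0,1,2,4,8,\dots\}\cap[0,2\log(ep_i)]$. Let $\mathcal A_t$ be the set of nonzero vectors in $\mathbb Z^{p_1}$ with at most $t$ nonzero entries and $\ell_1$ norm at most $2t$. For $t\le p_1$,
$$|\mathcal A_t|\le\binom{p_1}{t}2^t\binom{3t}{t}\le(16ep_1/t)^t.$$

> **Algorithm 1.** For each $(a^{(0)},z_1,z_2)\in\mathcal A_t\times\mathcal Z_1\times\mathcal Z_2$ and $j=1,\dots,J$, compute
>
> 1. $b^{(j)}=\mathsf T_2(a^{(j-1)},z_2)$ on $\mathcal D_j$;
> 2. $a^{(j)}=\mathsf T_1(b^{(j)},4jz_1)$ on $\mathcal D_j'$.
>
> Return the list of all vectors $b^{(j)}$.

### 3.2 Refinement by Convex Programming

Let $\gamma$ be a sufficiently large absolute constant times $\sqrt M$. Define
$$\mathsf S(b)\in\arg\min_a\big\{\|\mathbf Yb-\mathbf Xa\|+\gamma\|a\|_*\big\},$$
$$\mathsf P(a_0)\in\arg\min_{(a,b):\,a_0^Ta=1}\big\{\|\mathbf Xa-\mathbf Yb\|+\gamma\|a\|_*+\gamma\|b\|_*\big\}.$$
The first program is the square-root Slope (Stucky and van de Geer, 2017; Derumigny, 2018). The second fits both directions and fixes their scale by a linear constraint. It is needed only for $\lambda$ near one.

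> **Algorithm 2.**
>
> 1. On $\mathcal E_1$, compute $a=\mathsf S(b)$ for each $b$ returned by Algorithm 1.
> 2. On $\mathcal E_2$, compute for each such $a$ the pairs $\mathsf P(a)$ and $(a,\mathsf T_2(a,z))$, $z\in\mathcal Z_2$. Call the resulting list $\mathcal C$.
> 3. On $\mathcal E_3$, select $(\hat a,\hat b)\in\mathcal C$ maximizing $|\cos\angle(\mathbf Xa,\mathbf Yb)|$.
> 4. On $\mathcal E_4$, return $\hat\theta_t=\mathsf S(\hat b)$.

For fixed $t$, the procedure solves polynomially many convex programs. As usual, we analyze their exact solutions. It uses neither the sparsity parameters nor $\lambda$. Exchanging the blocks gives an estimator of $\eta$.

## 4 Statistical Properties and Optimality

### 4.1 Convergence Rates

Let $\mathcal B_q(s)=\{v:|v|_{(j)}^q\le s/j\text{ for all }j\}$, with $0^0=0$.

**Assumption A (sparsity).** $\theta\in\mathcal B_{q_1}(s_1)$ and $\eta\in\mathcal B_{q_2}(s_2)$, where $0\le q_i<2$ and $s_i\ge2$. The choice $q_2=0$, $s_2=p_2$ leaves $\eta$ unrestricted.

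**Assumption B (covariances).** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/M,M]$.

Let $\mathcal F$ be the class of laws (2) with correlation $\lambda$ that satisfy both assumptions.

**Loss function.** As in Chen et al. (2013), $L(a,\theta)=\sqrt2\,|\sin\angle(a,\theta)|$. We set $L(0,\theta)=\sqrt2$.

For $0<\epsilon\le1$, define the effective sparsity and its entropy by
$$K_i(\epsilon)=p_i\wedge\big\lceil(s_i\epsilon^{-q_i})^{2/(2-q_i)}\big\rceil,\qquad H_i(\epsilon)=K_i(\epsilon)\log\frac{ep_i}{K_i(\epsilon)},\qquad k_i=K_i(1).$$
Both functions are nonincreasing in $\epsilon$, and $\log(ep_i)\le H_i(\epsilon)\le p_i$. Let $\theta^\epsilon$ and $\eta^\epsilon$ keep the largest $K_1(\epsilon)$ and $K_2(\epsilon)$ entries of $\theta$ and $\eta$. The definitions give
$$\|\theta-\theta^\epsilon\|\vee\|\eta-\eta^\epsilon\|\le C\epsilon,\qquad K_i(\epsilon/2)\le CK_i(\epsilon),\qquad H_i(\epsilon/2)\le CH_i(\epsilon). \tag{4}$$

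Next put
$$\Phi(u)=u+k_2\log\Big(1+\frac{\sqrt{p_2u}}{k_2}\Big).$$
This increasing concave function has the form of the sparse detection boundary (Collier, Comminges and Tsybakov, 2017). Since $1+\sqrt{p_2u}/k_2\le(1+\sqrt{p_2/k_2})(1+\sqrt{u/k_2})$,
$$\Phi(u)\le2u+2H_2(1). \tag{5}$$

For $x\ge1$, write $H=H_1(\epsilon)+x$, $I=H/\epsilon^2$ and $\ell=\log(e+tp_1/k_1^2)$. The statistical cost and the cost of initialization are
$$\Psi(\epsilon,x)=\Phi(I)\wedge\inf_{0<\delta\le1}\big\{(1-\lambda^2+\epsilon^2+\delta^2)I+H_2(\delta)\big\},\qquad \Lambda_t(x)=\frac{k_1}{t}\,\Phi(t\ell+x).$$
The first term of $\Psi$ corresponds to a response that may be only weakly correlated with $V$. The second corresponds to estimating $\eta$ to accuracy $\delta$. In both cases $\Psi\ge H$.

**Theorem 4.1.** *There are constants $A,C$ such that the following holds. Let $1\le t\le k_1$, $0<\epsilon\le1$ and $x\ge1$, with $H\ge\log|\mathcal Z_2|$. If*
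$$n\lambda^2\ge A\{\Psi(\epsilon,x)+\Lambda_t(x)\}, \tag{6}$$
*then*
$$\sup_{\mathcal F}\mathbb P\{L(\hat\theta_t,\theta)>\epsilon\}\le Ce^{-x}.$$
*For $t=k_1$, we have $\Lambda_t(x)\le4\Psi(\epsilon,x)$.*

**Remark 4.1.** The condition $H\ge\log|\mathcal Z_2|$ pays for adaptation, and its right side is of order $\log\log\log p_2$. The proof uses only two elements of $\mathcal Z_2$. If the parameters of $\mathcal F$ are known, the grid can be reduced to those two, and the condition always holds.

The first corollary contains the rate in (1), without the nuisance term or a lower bound on $\lambda$. Its second part weakens the sparsity condition.

**Corollary 4.1.** *Let $p=p_1\vee p_2$.*

*(a) If $n\lambda^2\ge Ck_1k_2\log p$, then with probability at least $1-Cp^{-2}$,*
$$L(\hat\theta_1,\theta)^2\le Cs_1\Big(\frac{\log p}{n\lambda^2}\Big)^{1-q_1/2}.$$

*(b) Let $p_1=p_2$, $k_1=k_2=k$, $t\le k$ and $x\ge1$. Suppose that*
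$$n\lambda^2\ge Cx\,\frac{k^2}{t}\log\Big(e+\frac{tp}{k^2}\Big).$$
*Then $L(\hat\theta_t,\theta)^2\le Cs_1\{x\log p/(n\lambda^2)\}^{1-q_1/2}$ with probability at least $1-Ce^{-x}$.*

*Proof.* By (5), $\Psi\le2I+2H_2(1)$, and $I\le C(s_1/\epsilon^2)^{2/(2-q_1)}(\log p+x)$. For (a), take $x=2\log p$. Then (5) gives $\Lambda_1+H_2(1)\le Ck_1k_2\log p$. For (b), we have $\Phi(t\ell)\le3k\ell$, so $\Lambda_t\le6xk^2\ell/t$. Also $H_2(1)\le2k\ell\log(ek/t)\le2k^2\ell/t$. Now solve (6) for $\epsilon$. If the solution exceeds one, the claim follows from $L^2\le2$. ∎

Suppose $p=O(n)$ and $\lambda\asymp1$. Then (b) with $t=1$ allows $s=o(n^{1/2-q/4})$, where Chen et al. need $s=o\{(n/\log p)^{1/2-q/4}\}$. At any fixed confidence level, a large fixed $t$ allows $k$ to be any constant multiple of $\sqrt n$.

### 4.2 Minimax Lower Bound

**Theorem 4.2.** *Let $0<\epsilon\le1$. If $\lambda>0.9$, assume $n\ge H_i(1)$ for each $i$ with $q_i=0$. There is a constant $c>0$ such that $n\lambda^2\le c\Psi(\epsilon,1)$ implies*
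$$\inf_{\hat\theta}\sup_{\mathcal F}\mathbb P\{L(\hat\theta,\theta)\ge c\epsilon\}\ge\frac14.$$
*This holds even if $\Sigma_1$ and $\Sigma_2$ are known to be identity matrices.*

Let $n^*(\epsilon)$ be the smallest $n$ for which some estimator satisfies $\sup_{\mathcal F}\mathbb P(L>\epsilon)\le1/5$. We have $\Psi(\epsilon,x)\le x\Psi(\epsilon,1)$ by concavity, and $\Psi(\epsilon/2,1)\le C\Psi(\epsilon,1)$ by (4). Theorem 4.1 with $t=k_1$, Remark 4.1 and Theorem 4.2 therefore give the following.

**Corollary 4.2.** *Suppose $q_1,q_2>0$, or $\lambda\le0.9$. For all $p_1,p_2,s_1,s_2\ge2$ and $0<\epsilon\le c$,*
$$n^*(\epsilon)\asymp\Psi(\epsilon,1)/\lambda^2.$$

To express this as a rate, let $\epsilon_n=\inf\{\epsilon:n^*(\epsilon)\le n\}$.

**Corollary 4.3.** *(a) Let $q_1=q_2=0$, $s_1\le p_1$, $s_2=p_2$ and $\lambda\le0.9$. Then*
$$\epsilon_n^2\asymp1\wedge\frac{s_1\log(ep_1/s_1)}{n\lambda^2}\Big(1+\frac{p_2}{n\lambda^2}\Big).$$

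*(b) Let $\lambda\ge1/2$, and let $p_i\ge n^2$ and $k_i\log p_i\le cn$ for $i=1,2$. Put $g_i=s_i^{2/q_i}\{(\log p_i)/n\}^{2/q_i-1}$, with $g_i=0$ if $q_i=0$. Then*
$$\epsilon_n^2\asymp g_1+s_1\Big\{\frac{(1-\lambda^2+g_2)\log p_1}{n}\Big\}^{1-q_1/2}.$$

*Proof.* Both theorems apply, so it suffices to solve $\Psi(\epsilon,1)\lesssim n\lambda^2$. In (a), (5) gives $\Psi\asymp\Phi(I)\asymp I+\sqrt{p_2I}$.

In (b), $H_2(1)\le n$, so $\Phi(I)\lesssim n$ implies the same bound for the second term of $\Psi$. Hence $\Psi\lesssim n$ holds exactly when some $\delta$ satisfies
$$H_1(\epsilon)\lesssim n,\qquad H_2(\delta)\lesssim n,\qquad(1-\lambda^2+\delta^2)H_1(\epsilon)\lesssim n\epsilon^2.$$
In this range $K_i<p_i$ and $H_i\asymp K_i\log p_i$. The first two conditions read $\epsilon^2\gtrsim g_1$ and $\delta^2\gtrsim g_2$. The third gives the remaining term. ∎

With the reduced grid of Remark 4.1, the polynomial-time estimator $\hat\theta_1$ attains rate (a) when $n\lambda^2\ge Cs_1(\log p_1+\sqrt{p_2\log p_1})$. It attains rate (b) when $n\ge Ck_1k_2\log p$.

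**Remark 4.2.** Some exception for $q_i=0$ is necessary in Theorem 4.2. If $\lambda=1$ and both directions are exactly sparse, exhaustive search finds the exact linear relation from order $s_1+s_2$ observations. We do not prove that $\Lambda_1$ is optimal among polynomial-time methods, and all our results concern a single canonical pair.

## 5 Proof of Main Theorem

### 5.1 Outline of Proof

We first show that Algorithm 1 returns a response from which $\theta$ can be estimated to constant accuracy. We then show that $\mathcal C$ contains a pair with $n\psi(r)^2\gtrsim I$. Finally, selection preserves this bound, and the last regression has error at most $\epsilon$.

Each step is conditional on the earlier batches. Constants do not depend on $A$, which is chosen last.

### 5.2 Preparatory Lemmas

In the following lemmas the input vectors are fixed and $m$ is the batch size.

**Lemma 5.1.** *There are constants $C_1,c_1$ such that the following holds. Let $z\ge0$, $y\ge1$ and $C_1(k_2z+y)\le E\le m\lambda^2\rho_1(a)^2$. With probability at least $1-3e^{-y}$,*
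$$\rho_2(\mathsf T_2(a,z))^2\ge c_1\big(1\wedge Ee^z/p_2\big).$$
*The same holds with the blocks exchanged.*

**Lemma 5.2.** *For each $u\ge1$ there is $z(u)\in\mathcal Z_2$ with $k_2z(u)\le4\Phi(u)$ and $p_2e^{-z(u)}\le4\Phi(u)^2/u$.*

**Lemma 5.3.** *Under (6), with probability at least $1-Ce^{-x}$, Algorithm 1 returns some $b$ with $n\lambda^2\rho_2(b)^2\ge cA\{H_1(1)+x\}$.*

**Lemma 5.4.** *If $m\ge CH$ and $m\psi(\lambda\rho_2(b))^2\ge CI$, then $L(\mathsf S(b),\theta)\le\epsilon$ with probability at least $1-Ce^{-x}$.*

**Lemma 5.5.** *Let $L(a_0,\theta)\le1$, $0<\delta\le1$ and $\varsigma^2=1-\lambda^2+\epsilon^2+\delta^2$. If $m\ge C\{H+H_2(\delta)\}$, then $1-r(\mathsf P(a_0))^2\le C_2\varsigma^2$ with probability at least $1-Ce^{-x}$.*

**Lemma 5.6.** *Let $y=x+\log|\mathcal C|$ and $\psi^*=\max_{\mathcal C}\psi(r(a,b))$. If $m\ge Cy$ and $m\psi^{*2}\ge Cy$, then $\psi(r(\hat a,\hat b))\ge\psi^*/8$ with probability at least $1-Ce^{-x}$.*

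### 5.3 Proof of Theorem 4.1

Write $m=\lfloor n/8\rfloor$ and $\Psi=\Psi(\epsilon,x)$.

**Step 1.** Take $b$ from Lemma 5.3. Apply Lemma 5.4 at accuracy $1/M$, using (4) and $\psi(r)\ge r$. Then $a=\mathsf S(b)$ satisfies $L(a,\theta)\le1/M$, and so
$$1-\rho_1(a)^2=\min_{w\in\mathbb R}\mathrm{Var}\{(\theta-wa)^TX\}\le M^2L(a,\theta)^2/2\le1/2.$$

**Step 2.** We claim that
$$n\psi^{*2}\ge cAI. \tag{7}$$
At least one of the following holds:

- (i) $\Phi(I)\le C\Psi$;
- (ii) some $\delta$ satisfies $\varsigma^2I+H_2(\delta)\le2\Psi$ and $C_2\varsigma^2\le1/2$.

Indeed, if $\Psi<\Phi(I)$, some $\delta$ satisfies the first inequality in (ii). If the second fails, then $I+H_2(1)\le C\Psi$, and (5) gives (i).

In case (i), apply Lemma 5.1 with $E=m\lambda^2/2\ge cA\Phi(I)$, $z=z(I)$ and $y=x$. By Lemma 5.2, the vector $b'=\mathsf T_2(a,z)$ satisfies $\rho_2(b')^2\ge c_1I/\Phi(I)$. Then (3) gives $nr(a,b')^2\ge cAI$.

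In case (ii), Lemma 5.5 gives $\psi(r(\mathsf P(a)))^2\ge1/(2C_2\varsigma^2)$, while $n\ge A\varsigma^2I/2$. This proves (7).

**Step 3.** Since $t\le k_1$, we have $\log|\mathcal C|\le CH_1(1)+C\log|\mathcal Z_2|\le CH$. Lemma 5.6 therefore applies. With (3) and (7), it gives $m\psi(\lambda\rho_2(\hat b))^2\ge cAI$. Lemma 5.4 now yields $L(\hat\theta_t,\theta)\le\epsilon$. The failure probabilities sum to at most $Ce^{-x}$.

For $t=k_1$, we have $t\ell+x\le2H$, so $\Lambda_t\le2\Phi(H)$. Both $\Phi(H)\le\Phi(I)$ and $\Phi(H)\le2\epsilon^2I+2H_2(\delta)$ hold, the latter for every $\delta$. Hence $\Lambda_t\le4\Psi$. ∎

## Appendix

## A Analysis of the Initializer

The vectors $\nu_i$ need not be sparse, but a fixed share of their mass lies on few coordinates. By (4), there is a set $S$ with $|S|\le Ck_1$ and $\|\theta_{S^c}\|\le1/(2\sqrt M)$. Since $\nu_1^T\theta=1$ and $\|\nu_1\|\le\sqrt M$, we get $\nu_{1,S}^T\theta_S\ge1/2$. Also $\|\theta\|\le\sqrt M$. The same argument applies to $\eta$, so there are sets $S_i$ with
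$$|S_i|\le Ck_i,\qquad\frac1{2\sqrt M}\le\|\nu_{i,S_i}\|\le\|\nu_i\|\le\sqrt M. \tag{8}$$

**Proof of Lemma 5.1.** Normalize $a$ so that $a^T\Sigma_1a=1$ and $a^T\nu_1>0$. Given $\mathbf Xa$,
$$\mathbf Y^T\mathbf Xa/\|\mathbf Xa\|=\mu+\xi,\qquad\mu=\lambda\rho_1(a)\|\mathbf Xa\|\nu_2,$$
where $\xi$ is centered Gaussian with covariance at most $M\,\mathrm{Id}$. Since $m\ge C_1y$, we have $\|\mathbf Xa\|^2\ge m/4$ with probability at least $1-e^{-y}$. On this event $\|\mu\|^2\ge cE$. We condition on $\mathbf Xa$.

Let $\tau=\sqrt{2Mz}$ and $b=\mathrm{soft}(\mu+\xi,\tau)$. By symmetry of $\xi_j$, every $\mu_j\mathbb Eb_j$ is nonnegative. It is also at least $\mu_j^2-\tau|\mu_j|$. For large $C_1$, (8) gives
$$\mathbb E\,\mu^Tb\ge\|\mu_{S_2}\|^2-\tau|S_2|^{1/2}\|\mu_{S_2}\|\ge c\|\mu\|^2.$$
Integrating the bound $\mathbb P(|\xi_j|>\tau+u)\le e^{-z-u^2/(2M)}$ gives $\mathbb E\|\mathrm{soft}(\xi,\tau)\|^2\le2Mp_2e^{-z}$.

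Soft thresholding is 1-Lipschitz. By Gaussian concentration, with probability at least $1-2e^{-y}$,
$$\mu^Tb\ge c\|\mu\|^2-\|\mu\|\sqrt{2My},\qquad\|b\|\le\|\mu\|+\sqrt{2Mp_2e^{-z}}+\sqrt{2My}.$$
The terms in $y$ are absorbed because $\|\mu\|^2\ge cC_1y$. Therefore
$$\rho_2(b)\ge\frac{c\,\mu^Tb}{\|\mu\|\|b\|}\ge\frac{c\|\mu\|}{\|\mu\|+\sqrt{p_2e^{-z}}}.\qquad∎$$

**Proof of Lemma 5.2.** Let $y=\sqrt{p_2u}/k_2$. If $y\le1$, then $\Phi(u)\ge\sqrt{p_2u}/2$, and $z=0$ works.

Otherwise put $z^*=2\log(1+y)\wedge\log(ep_2)$ and choose $z\in\mathcal Z_2\cap[z^*,2z^*]$. The first inequality is immediate. For the second, either $e^z\ge y^2$ and we use $\Phi(u)\ge k_2/2$, or $e^z\ge p_2$ and we use $\Phi(u)\ge u\ge1$. ∎

**Proof of Lemma 5.3.** Let $v$ keep the $t$ largest entries of $\nu_1$ in absolute value. By (8), $\|v\|^2\ge ct/k_1$. Set
$$a_i^{(0)}=\mathrm{sign}(v_i)\big\lceil\sqrt t\,|v_i|/\|v\|\big\rceil.$$
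Then $a^{(0)}\in\mathcal A_t$, $\|a^{(0)}\|\le2\sqrt t$ and $\nu_1^Ta^{(0)}\ge\sqrt t\|v\|$. Hence $\rho_1(a^{(0)})^2\ge ct/k_1$. Put $u=t\ell+x$. We follow the run that starts at $a^{(0)}$, with $z_1\in[\ell,2\ell]$ and $z_2=z(u)$.

Write $N=n\lambda^2$, $D=k_1\ell+x$ and $h=\log(ep_1/k_1)$. Let $j_*\le J$ be the least $j\ge1$ with $4^j\ell\ge h$. From $\ell\le2h$ and $h\le2\ell\log(ek_1/t)$ we get
$$4^{j_*}\ell\le8h,\qquad8^{j_*}\le Ck_1/t.$$
Condition (6) gives $N\ge Ak_1h$ and $N\ge Ak_1\Phi(u)/t\ge Ak_1x/t$. Consequently
$$N\ge cA4^{j_*}D,\qquad Nu/\Phi(u)\ge AD. \tag{9}$$
In particular, $n_j\ge2^{-j-3}n$ for $j\le j_*$.

Set $\alpha_j=c_28^jt/k_1$. Choose $c_2$ so small that $\alpha_0\le\rho_1(a^{(0)})^2$ and $\alpha_j\le c_1(1\wedge8^jt/k_1)$ for $j\le j_*$. We prove by induction that, for $1\le j\le j_*$,
$$N\rho_2(b^{(j)})^2\ge cA4^jD,\qquad\rho_1(a^{(j)})^2\ge\alpha_j. \tag{10}$$

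Assume $\rho_1(a^{(j-1)})^2\ge\alpha_{j-1}$. Apply Lemma 5.1 with $y=x+j$ and $E=n_j\lambda^2\alpha_{j-1}\ge cA4^j\Phi(u)$. By Lemma 5.2, for large $A$,
$$\rho_2(b^{(j)})^2\ge c_1\{1\wedge4^ju/\Phi(u)\}.$$
Together with (9), this gives the first part of (10), with a constant independent of $j$.

Now apply Lemma 5.1 with the blocks exchanged, $z=4jz_1$ and $E=n_j\lambda^2\rho_2(b^{(j)})^2\ge cA2^jD$. Its condition holds because $k_1z+y\le9jD$. Moreover,
$$Ee^z/p_1\ge k_1e^{\ell}e^{3j}/p_1\ge8^jt/k_1.$$
This gives the second part of (10).

The total failure probability is at most $6\sum_{j\ge1}e^{-x-j}$. Finally, $4^{j_*}D\ge H_1(1)+x$, so $b^{(j_*)}$ has the required property. ∎

## B Proofs of Lemmas 5.4–5.6

One bound covers both convex programs. Below, $\mathbb R^d$ is either $\mathbb R^{p_1}$ or $\mathbb R^{p_1}\times\mathbb R^{p_2}$, and $\|(a,b)\|_*=\|a\|_*+\|b\|_*$.

**Lemma B.1.** *Let $(\xi,Z)\in\mathbb R\times\mathbb R^d$ be centered Gaussian, with $\mathrm{Var}(\xi)=\sigma^2$ and $\|\mathbb E\,\xi Z\|=\beta$. Suppose $\Gamma=\mathrm{Cov}(Z)\preceq2M\,\mathrm{Id}$, and $h^T\Gamma h\ge\kappa^2\|h\|^2$ on a subspace $\mathcal H$, where $\kappa>0$ depends only on $M$. Let $v$ have at most $K_i$ nonzero entries in block $i$, and put $D=x+\sum_iK_i\log(ep_i/K_i)$. Given $m\ge CD$ independent copies, with probability at least $1-Ce^{-x}$, every minimizer of $\|\boldsymbol\xi-\mathbf Zh\|+\gamma\|v+h\|_*$ over $\mathcal H$ satisfies*
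$$\|h\|\le C\big(\beta+\sigma\sqrt{D/m}\big).$$

*Proof.* Let $g\in\mathbb R^p$ be centered Gaussian with variances at most $2M$, and let $F=p^{-1}\sum_ie^{g_i^2/(8M)}\ge1$. Then $\mathbb EF\le\sqrt2$ and
$$|g|_{(j)}^2\le8M\log(pF/j)\le8MF\log(ep/j).$$
Thus $\mathbb E\sup_{\|h\|_*\le1}g^Th\le4\sqrt M$ for one block, and the bound is $8\sqrt M$ for two.

We use the matrix deviation inequality (Liaw et al., 2017). For an $m\times d$ standard Gaussian matrix $G$, a standard Gaussian vector $g_0$ and a bounded set $T$, with probability at least $1-2e^{-x}$,
$$\sup_{u\in T}\big|\|Gu\|-\sqrt m\|u\|\big|\le C\Big(\mathbb E\sup_{u\in T}|g_0^Tu|+\sqrt x\sup_{u\in T}\|u\|\Big),$$
where $C$ is absolute.

Put $\mathcal N(h)=\|h\|_*+\sqrt x\|h\|$ and $R=\|\boldsymbol\xi\|$. Let $C_0$ be a large absolute multiple of $\sqrt M$. With probability at least $1-Ce^{-x}$, we have $R\le2\sigma\sqrt m$ and, for all $h\in\mathcal H$,
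$$\|\mathbf Zh\|\ge\kappa\sqrt m\|h\|-C_0\mathcal N(h),\qquad\boldsymbol\xi^T\mathbf Zh\le4m\beta\|h\|+C_0R\,\mathcal N(h). \tag{11}$$
The first bound is the deviation inequality on $\Gamma^{1/2}\{\mathcal N\le1\}$. The second is trivial if $\sigma=0$. Otherwise, regressing $Z$ on $\xi$ gives $\mathbf Z^T\boldsymbol\xi=R^2\sigma^{-2}\mathbb E\,\xi Z+Rg$, with $g$ centered Gaussian of covariance at most $2M\,\mathrm{Id}$. Gaussian concentration of $\sup_{\mathcal N(h)\le1}g^Th$ then gives the bound.

Let $h$ be a minimizer, $w=\sqrt D\|h\|$ and $\mathcal N=\mathcal N(h)$. The next step is the usual one for Slope (Bellec, Lecué and Tsybakov, 2018). In one block, assigning the $K$ largest weights to a set containing the support of $v$ gives
$$\|v\|_*-\|v+h\|_*\le2\sum_{j\le K}|h|_{(j)}\sqrt{\log(ep/j)}-\|h\|_*.$$
Also $\sum_{j\le K}\log(ep/j)\le2K\log(ep/K)$. Comparing $h$ with zero and using Cauchy–Schwarz, we get $\|\boldsymbol\xi-\mathbf Zh\|\le R+\Delta$, where $\Delta=\gamma(3w-\mathcal N)$. Squaring and using (11),
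$$\|\mathbf Zh\|^2\le8m\beta\|h\|+2C_0R\mathcal N+2R\Delta+\Delta^2. \tag{12}$$

If $\mathcal N\le6w$, then $|\Delta|\le3\gamma w$ and $\|\mathbf Zh\|\ge\kappa\sqrt m\|h\|/2$. So (12) gives
$$m\|h\|^2\le C(m\beta+\sigma\sqrt{mD})\|h\|+CD\|h\|^2,$$
and the claim follows.

If $\mathcal N>6w$, then $-R\le\Delta\le-\gamma\mathcal N/2$. Hence $2R\Delta+\Delta^2\le-\gamma R\mathcal N/2$ and $\mathcal N\le2R/\gamma$. By (11) and (12),
$$\kappa^2m\|h\|^2\le2\|\mathbf Zh\|^2+2C_0^2\mathcal N^2\le16m\beta\|h\|+(4C_0-\gamma+4C_0^2/\gamma)R\mathcal N.$$
For $\gamma\ge5C_0$ the last term is nonpositive, so $\|h\|\le C\beta$. ∎

**Proof of Lemma 5.4.** The program is scale equivariant, so assume $\lambda b^T\nu_2=1$. Then $b^TY=\theta^TX+\zeta$, where $\zeta$ is independent of $X$ and has variance $\psi(\lambda\rho_2(b))^{-2}$. Apply Lemma B.1 with $Z=X$, $v=\theta^\epsilon$ and $\xi=(\theta-\theta^\epsilon)^TX+\zeta$. Here $\beta\le C\epsilon$ and $\sigma^2\le C\epsilon^2+\mathrm{Var}(\zeta)$.

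If $m\ge CH$ and $m\psi(\lambda\rho_2(b))^2\ge I$, we obtain $\|\mathsf S(b)-\theta\|\le C\epsilon$, and hence $L\le C\epsilon$. Replace $\epsilon$ by $\epsilon/C$ and use (4). ∎

**Proof of Lemma 5.5.** We may assume that $\varsigma$ is below a small constant, since otherwise the claim is trivial. Then $a_0^T\theta^\epsilon\ne0$. By homogeneity, we may replace the constraint by $a_0^Ta=a_0^T\theta^\epsilon$. Take
$$v=(\theta^\epsilon,\eta^\delta),\quad Z=(-X,Y),\quad\xi=X^T\theta^\epsilon-Y^T\eta^\delta,\quad\mathcal H=\{(h_1,h_2):a_0^Th_1=0\}.$$
Since $\mathrm{Var}(U-V)=2(1-\lambda)$, we have $\sigma\le C\varsigma$ and $\beta\le\sqrt{2M}\sigma$.

For $h\in\mathcal H$, the vector $h_1$ makes an angle of at least $\pi/4$ with the line through $\theta$. Since $X-\nu_1U$ is independent of $(U,Y)$,
$$\mathrm{Var}(h^TZ)\ge\mathrm{Var}(h_1^TX\mid U,Y)=\min_w\mathrm{Var}\{(h_1-w\theta)^TX\}\ge\|h_1\|^2/(2M).$$
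Also $\|h_2\|^2/M\le2\mathrm{Var}(h^TZ)+2M\|h_1\|^2$. These two bounds provide $\kappa$, even when $\lambda=1$.

Lemma B.1 shows that the solution $(a,b)$ is within $C\varsigma$ of $(\theta,\eta)$. Therefore
$$1-r(a,b)^2\le\frac{\mathrm{Var}(a^TX-b^TY)}{\mathrm{Var}(a^TX)}\le C\varsigma^2.\qquad∎$$

**Proof of Lemma 5.6.** Fix a pair with correlation $r$, and let $\hat r=|\cos\angle(\mathbf Xa,\mathbf Yb)|$. Almost surely, $\hat r=1$ if and only if $r=1$. We may therefore assume $r<1$ for every pair.

Decomposing $\mathbf Yb$ along $\mathbf Xa$ gives $\psi(\hat r)=|\psi(r)\chi_m+g|/\chi_{m-1}$. Here $\chi_m,\chi_{m-1}$ are chi variables and $g$ is standard normal. With probability at least $1-Ce^{-x}$, every pair satisfies
$$\psi(r)/2-2\sqrt{y/m}\le\psi(\hat r)\le2\psi(r)+2\sqrt{y/m}.$$
The selected pair thus has $\psi(r)\ge\psi^*/4-2\sqrt{y/m}\ge\psi^*/8$. ∎

## C Proof of Theorem 4.2

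Suppose $\mathbf W\in\mathbb R^n$ has conditional density $f(\cdot\mid\mathcal Y)$ with respect to the standard Gaussian law. Define its relative Fisher information by
$$\mathcal J(\mathbf W\mid\mathcal Y)=\mathbb E\|\nabla\log f(\mathbf W\mid\mathcal Y)\|^2.$$
We first bound this quantity for a Gaussian regression with a random coefficient vector. We then construct a prior and apply Fano's inequality.

**Lemma C.1.** *Let $v\sim\pi$ be a unit vector and $0<\rho<1$. Let $\mathbf W=\rho\mathbf Gv+\sqrt{1-\rho^2}\,\mathbf Z\in\mathbb R^n$, where $v,\mathbf G,\mathbf Z$ are independent and $\mathbf G,\mathbf Z$ are standard Gaussian. For independent $v,v'\sim\pi$, put $\chi=\mathbb E(1-\rho^2v^Tv')^{-7n}$. Then*
$$\mathcal J(\mathbf W\mid\mathbf G)\le8n\big(\chi^{1/(2n)}-1\big).$$

*Proof.* Let $\mathbb Q$ be the law under which $\mathbf W$ is standard Gaussian and independent of $\mathbf G$. Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, one observation has likelihood ratio
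$$f_v(w,g)=\sum_{k\ge0}\rho^kh_k(w)h_k(g^Tv).$$
Hence $\mathbb E_{\mathbb Q}f_vf_{v'}=(1-\rho^2R)^{-1}$, where $R=v^Tv'$. In particular, $\chi$ is the second moment of a likelihood ratio, so $\chi\ge1$.

Let $\langle\cdot\rangle$ average over independent draws from the posterior given the first $n-1$ observations. Given those observations, the last one has density $f=\langle f_v\rangle$ with respect to $\mathbb Q$. By exchangeability,
$$\mathcal J(\mathbf W\mid\mathbf G)=n\,\mathbb E\int\frac{f'^2}{f}.$$
Derivatives are in $w$. Integrals and the norm $\|\cdot\|_2$ are over $w\sim N(0,1)$.

Fix $g$. The function $f$ and its derivatives are bounded, and $f'/f$ grows at most linearly. We integrate by parts, as in an inequality of Lions and Villani (1995):
$$\int\frac{f'^4}{f^2}=\int\frac{f'^2}{f}(3f''-wf').$$
Write $f=1+\sum_{k\ge1}a_kh_k$ and $F^2=\sum_{k\ge1}k^2a_k^2=\|f''-wf'\|_2^2$. Each of $\|f-1\|_2$, $\|f'\|_2$ and $\|f''\|_2$ is at most $F$. By Cauchy–Schwarz, the last display gives $\|f'^2/f\|_2\le3F$. Thus
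$$\int\frac{f'^2}{f}=\int f'^2+\int\frac{f'^2}{f}(1-f)\le4F^2.$$
Averaging over $g$ gives $\mathbb E_ga_k^2=\langle(\rho^2R)^k\rangle\ge0$. Since $k^2\le2\binom{k+2}{2}$,
$$\mathcal J(\mathbf W\mid\mathbf G)\le8n\big\{\mathbb E\langle(1-\rho^2R)^{-3}\rangle-1\big\}. \tag{13}$$

Let $\mathcal L$ be the mixture likelihood ratio of the first $n-1$ observations, and put $T=(1-\rho^2R)^{-3n}$. Then
$$\mathbb E\langle T\rangle=\mathbb E_{\mathbb Q}\mathcal L\langle T\rangle\le\big(\mathbb E_{\mathbb Q}\mathcal L^2\langle T^2\rangle\big)^{1/2}=\big\{\mathbb E_{\pi\otimes\pi}(1-\rho^2R)^{-(7n-1)}\big\}^{1/2}\le\chi^{1/2}.$$
By Jensen's inequality, the expectation in (13) is at most $(\mathbb E\langle T\rangle)^{1/n}$. ∎

**Lemma C.2.** *Let $0<K\le p/100$ and $1\le N\le p/100$. There is a prior on unit vectors in $\mathbb R^{\lfloor p/3\rfloor}$ such that, whenever $7n\rho^2\le N$,*
$$\log\chi\le C\big(1+N^2p^{-1}e^{6N/K}\big). \tag{14}$$
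*The prior is supported on $\mathcal B_q(2\vee C_qK^{1-q/2})$ for every $0<q<2$. For $\rho\le0.9$, (14) also holds for a prior with at most $2\lceil K\rceil$ nonzero entries.*

*Proof.* Let $m=\lceil K\vee4N\rceil$ and $B=\lfloor p/(6m)\rfloor\ge p/(12m)$. Form $m$ disjoint blocks, each with $B$ pairs of coordinates. In block $j$, choose one pair uniformly and place there a uniform point on the circle of radius $w_j$, where
$$w_j^2=e^{-(j-1)/K}-e^{-j/K}+m^{-1}e^{-m/K}\le2K^{-1}e^{-(j-1)/K}.$$
All choices are independent. The squared radii decrease and sum to one.

For $i\le2$, we have $i|v|_{(i)}^q\le2$. For $i\ge3$, put $j=\lceil i/2\rceil$. Then $i|v|_{(i)}^q\le4(j-1)w_j^q\le C_qK^{1-q/2}$. This proves the claim about the support. For the exactly sparse prior, use instead $m=\lceil K\rceil$ and $w_j^2=1/m$.

For both priors, $R=v^Tv'=\sum_jw_j^2\xi_j$. The $\xi_j$ are independent. Each is zero with probability $1-1/B$, and otherwise equals $\cos\varphi$ for a uniform angle $\varphi$. Since $1-\rho^2R\ge(1-R)^{\rho^2}$ and $\mathbb ER=0$, Jensen's inequality gives $\chi\le\mathbb E(1-R)^{-N}$. Put $a_0=\mathbb E\{1-(\cos\varphi)_+\}^{-1/4}<\infty$, and let $c_0$ be a small absolute constant.

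*Case $N\le c_0K$.* Here $m\le2K$ and $\sum_jw_j^4\le2/K$. Hoeffding's lemma gives $\mathbb P(R>1/2)\le e^{-K/16}$ and $\mathbb Ee^{2NR^2}\le2$. By symmetry of the $\xi_j$,
$$\mathbb Ee^{2NR}\le\prod_j\big[1+B^{-1}\{\cosh(2Nw_j^2)-1\}\big]\le e^{CN^2/p}.$$
Since $8Nw_j^2\le1$, two applications of Jensen's inequality give
$$\mathbb E(1-R)^{-2N}\le\prod_j\mathbb E(1-\xi_j)^{-2Nw_j^2}\le a_0^{8N}.$$
Now use $-\log(1-R)\le R+R^2$ for $R\le1/2$, and apply Cauchy–Schwarz on each of the two ranges of $R$. We obtain
$$\mathbb E(1-R)^{-N}\le\sqrt2\,e^{CN^2/p}+a_0^{4N}e^{-K/32}.$$
The last term is at most one when $c_0$ is small.

*Case $N>c_0K$.* Here $m\le CN$. Let $T=\{j:\xi_j>0\}$ and $\bar y=m^{-1}\sum_j\{1-(\xi_j)_+\}\le1$. For the first prior, the decreasing differences in $w_j^2$ telescope, so
$$1-R\ge e^{-|T|/K}-e^{-m/K}+e^{-m/K}\bar y\ge e^{-|T|/K}\bar y.$$
The arithmetic–geometric mean inequality and $N/m\le1/4$ give
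$$(1-R)^{-N}\le\prod_{j\in T}e^{N/K}(1-\xi_j)^{-1/4}.$$
Hence $\log\chi\le a_0mB^{-1}e^{N/K}\le CN^2p^{-1}e^{N/K}$.

For the exactly sparse prior and $\rho\le0.9$, use $(1-\rho^2R)^{-7n}\le e^{6NR_+}\le e^{6N|T|/K}$. This gives $\log\chi\le mB^{-1}e^{6N/K}$, and (14) follows. ∎

We now prove the theorem, with identity covariances and $I=\{H_1(\epsilon)+1\}/\epsilon^2$.

**Step 1: Constructing the parameter set.** Let $d=\lceil(p_1-1)/2\rceil$ and $K'=d\wedge\lceil K_1(\epsilon)/4\rceil$. Take $K'$ disjoint blocks of size $\lfloor d/K'\rfloor$ in $\mathbb R^d$, and put one entry $\pm K'^{-1/2}$ in each. The Gilbert–Varshamov bound at relative distance $1/8$ gives a set $\mathcal U$ of such vectors with
$$\|u-u'\|\ge\tfrac12\ \ (u\ne u'),\qquad\log|\mathcal U|\ge\tfrac14K'\log(2\lfloor d/K'\rfloor)\ge cH_1(\epsilon).$$

Let $\omega$ be a small constant times $\epsilon$, and put $\theta_u=(\sqrt{1-\omega^2},\omega u)$. We take either $\theta=(\theta_u,0)$ or $\theta=(\sqrt{1-\beta^2}\,\theta_u,\beta v)$. In the second form, $\beta\le1/2$ and $v$ is a random unit vector with $\beta v\in\mathcal B_{q_1}(s_1/4)$. That form is used only when $q_1>0$. The laws of $v$ and $\eta$ will not depend on $u$.

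Weak $\ell_q$ radii are subadditive under concatenation. For $q_1>0$ we have $\omega u\in\mathcal B_{q_1}(s_1/4)$, and for $q_1=0$ we have $K'+1\le s_1$. So $\theta\in\mathcal B_{q_1}(s_1)$. Parameters with different $u$ are at $L$-distance at least $\omega/4$.

**Step 2: Bounding the Kullback–Leibler divergence.** Generate the data with correlation $\rho=\lambda$ if $\lambda<1$, and with any $0<\rho<1$ if $\lambda=1$. Let $\mathbb P_u$ be their law, with $v$ and $\eta$ integrated out. Let $\mathbf X'$ be the first $d+1$ columns of $\mathbf X$, and let $\mathcal Y$ be the rest of the data.

Put $\mathbf U'=\mathbf X'\theta_u$. The law of $(\mathbf U',\mathcal Y)$ depends on neither $u$ nor $\omega$. Let $f$ be the conditional density of $\mathbf U'$ given $\mathcal Y$ with respect to the standard Gaussian law, and write $\mathcal J=\mathcal J(\mathbf U'\mid\mathcal Y)$. Given $\mathcal Y$, the matrix $\mathbf X'$ has density $f(\mathbf X'\theta_u\mid\mathcal Y)$ with respect to the standard Gaussian law.

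The law of $(\mathbf X'e_1,\mathcal Y)$ is the same for all $u$. Let $\mathbb Q$ have this marginal, with the other $d$ columns of $\mathbf X'$ independent standard Gaussian. The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds relative entropy by half the relative Fisher information. Applying it to these columns, conditionally on $(\mathbf X'e_1,\mathcal Y)$, gives
$$\mathrm{KL}(\mathbb P_u,\mathbb Q)\le\omega^2\mathcal J/2.$$

Step 3 will give priors, independent of $\rho$, such that
$$\mathcal J\le CI. \tag{15}$$
For small enough $\omega/\epsilon$, the divergence is then at most $10^{-2}\log|\mathcal U|$. If $\lambda=1$, let $\rho\uparrow1$. Both laws converge weakly, and the bound persists by lower semicontinuity.

Every test for $u$ therefore errs with average probability at least $1/4$. This follows from Fano's inequality if $|\mathcal U|\ge4$, and from Pinsker's inequality otherwise. An estimate with loss below $\omega/8$ identifies $u$, so (15) proves the theorem.

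**Step 3: Bounding the Fisher information.** Put $N=7n\lambda^2$. Assume $N\le c_3\Psi(\epsilon,1)$, where $c_3$ is small.

*Case 1: $n\lambda^2\le(1-\lambda^2)I$.* Take $\theta=(\theta_u,0)$ and $\eta=e_1$. A Gaussian calculation gives $\mathcal J=n\lambda^2/(1-\lambda^2)\le I$.

*Case 2: $N\ge I$.* From $N\le c_3\Phi(I)$ we get
$$N\le2c_3k_2\log(1+y),\qquad y=\sqrt{p_2I}/k_2.$$
In particular $N\le2c_3\sqrt{p_2N}$, so $N\le p_2/100$. This case cannot occur with $q_2=0$ and $\lambda>0.9$, because then $N\le c_3\{3I+H_2(1)\}\le4c_3N$.

Take $\theta=(\theta_u,0)$. Draw $\eta$ from Lemma C.2 with $p=p_2$ and $K=c_4k_2$, using the exactly sparse prior if $q_2=0$. For small $c_4$, we have $\eta\in\mathcal B_{q_2}(s_2)$. If $c_3\le c_4/12$, then $z=6N/K\le\log(1+y)$. Since $z^2e^z\le(e^z-1)^2$, (14) gives
$$\log\chi\le C(1+K^2y^2/p_2)\le CI\le7Cn.$$
Lemma C.1 then gives $\mathcal J\le C\log\chi\le CI$.

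*Case 3: $7(1-\lambda^2)I<N<I$.* Here $\lambda^2>6/7$, so $\lambda>0.9$ and $n\le N\le7n$. Taking $\delta^2=N/I$ in the definition of $\Psi$ gives
$$N\le c_3\{2N+2H_1(\epsilon)+H_2(\delta)\}.$$
Write $\epsilon_1=\epsilon$ and $\epsilon_2=\delta$. Then $N\le6c_3H_i(\epsilon_i)$ for some $i$. The assumption of the theorem forces $q_i>0$.

Draw $v$ from Lemma C.2 with $p=p_i$ and $K=K_i(\epsilon_i)/100$. For small $c_3$,
$$Np_i^{-1}e^{6N/K}\le Kp_i^{-1}e^{7N/K}\le1,$$
so $\log\chi\le Cn$. Let $\beta$ be a small constant times $\epsilon_i$, so that $\beta v\in\mathcal B_{q_i}(s_i/4)$. Put $\alpha=\sqrt{1-\beta^2}$ and $\sigma^2=1-\rho^2\alpha^2\ge\beta^2$.

Let $\mathbf G$ be the columns of the data on which $v$ acts, and define
$$\mathbf W=\big(\rho\beta\mathbf Gv+\sqrt{1-\rho^2}\,\mathbf Z\big)/\sigma.$$
This has the form in Lemma C.1, with correlation $\rho\beta/\sigma\le\rho$. Hence $\mathcal J(\mathbf W\mid\mathbf G)\le Cn$. The conditional Lebesgue density $g$ of $\mathbf W$ therefore satisfies
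$$\mathbb E\|\nabla\log g\|^2\le2\mathcal J(\mathbf W\mid\mathbf G)+2n\le Cn.$$

If $i=2$, take $\theta=(\theta_u,0)$ and $\eta=(\alpha,\beta v)$. Then $\mathbf U'=\rho\alpha\mathbf Ye_1+\sigma\mathbf W$, with $\mathbf Ye_1$ independent of $(\mathbf W,\mathbf G)$. So
$$\mathcal J\le Cn/\sigma^2\le CN/\delta^2=CI.$$

If $i=1$, take $\theta=(\alpha\theta_u,\beta v)$ and $\eta=e_1$. Then $\mathbf Ye_1=\rho\alpha\mathbf U'+\sigma\mathbf W$, with $\mathbf U'$ standard Gaussian and independent of $(\mathbf W,\mathbf G)$. Hence $f(\mathbf u\mid\mathcal Y)$ is proportional to $g\{(\mathbf Ye_1-\rho\alpha\mathbf u)/\sigma\mid\mathbf G\}$, and
$$\mathcal J\le Cn/\sigma^2\le CH_1(\epsilon)/\epsilon^2\le CI.$$

The three cases are exhaustive, so (15) always holds. ∎
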